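# Passive sampling for every budget using nested volume sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the inputs of a kernel regression problem can be ranked once, without labels, so that the first $s$ of them form a good training set for every $s$. Volume sampling gives a Nyström error within the optimal factor $s+1$ of the best rank-$s$ approximation, but needs $s$ in advance. The usual sequential rules only guarantee factors exponential in $s$. We give a polynomial-time algorithm that outputs inputs one at a time so that every prefix is volume sampled, up to a factor $1+\varepsilon$ in the probability of each set. The optimal factor is thus attained for all budgets at once. With twice the labels, which is necessary, one ranking also serves all noise levels. Deterministic rankings are provably worse: they can guarantee factors $O(c_s)$ if and only if $\sum_s s/c_s<\infty$.

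*Keywords:* Kernel ridge regression, Monotone coupling, Nyström approximation, Passive sampling, Volume sampling

## 1. Introduction

When labels are expensive, the choice of which inputs to label is part of the learning problem. Passive sampling makes this choice before any label is seen. For kernel ridge regression (KRR), Giménez-Febrer, Pagès-Zamora and Santamaría [1] relate the quality of a training set to the Nyström approximation that it induces, and they sample by ridge leverage scores [2]. The parameter $\gamma$ of the scores is tuned separately for each budget.

They also propose a greedy rule, which ranks the inputs by score and labels the first $s$. A ranking is attractive because labeling can stop or resume at any time. This particular one, however, has no guarantee. Let the kernel matrix consist of two all-ones blocks of sizes $m$ and $2m$. The scores are $1/(m+\gamma)$ and $1/(2m+\gamma)$, so for every $\gamma$ the first $m$ labels miss the larger block. Yet two noiseless labels determine the function. This raises the question of how good a ranking can be.

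For a fixed budget $s$, volume sampling gives an expected Nyström error at most $s+1$ times that of the best rank-$s$ approximation. This factor is optimal, and the sample can be drawn in polynomial time [3–5]. The known guarantees for rules that produce a ranking are much weaker. Randomly pivoted Cholesky has the factor $(s+1)!$ [6], later improved to $2^s$ [7], and the factor for greedy pivoting is also exponential [8]. Better bounds for sequential rules require extra samples [7,9], as does restarting with doubled budgets.

It is known that determinantal samples of successive sizes can be nested. This follows from the stochastic domination theorems of Lyons [10] and of Borcea, Brändén and Liggett [11]. These theorems yield the coupling as a flow in a graph of exponential size, and Lyons has asked for an explicit one [12]. To our knowledge, no efficient construction was available.

The main result of this paper is such a construction (Theorem 1). It has three companions:

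- One random ranking attains the fixed-budget risk bound at every budget. Covering all noise levels as well costs a factor 2 in labels, and this factor is sharp (Theorem 2).
- Against the best training set of each size, the noiseless factors attainable by random and by deterministic rankings are characterized up to constants (Theorem 3).
- Competing with the best training set for each size and each noise level costs a factor $\Theta(\log N)$ in labels, where $N$ is the number of inputs (Theorem 4).

Section 2 treats a fixed budget and Section 3 constructs the ranking. Section 4 derives its guarantees and their limits, and Section 5 concludes.

**Notation.** Inputs are indexed by $1,\dots,N$. The kernel matrix $\mathbf K$ is positive semidefinite with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and $\tau_k=\sum_{i>k}\lambda_i$. A set $\mathcal S$ has binary sampling matrix $\mathbf S$, and $\mathbf K_{\mathcal S}=\mathbf S\mathbf K\mathbf S^T$. The symbol $e_s$ denotes the $s$th elementary symmetric polynomial of a vector, or of the eigenvalues of a matrix. For a ranking $\pi$, the set of its first $\min\{s,N\}$ inputs is $\pi[s]$. Operation counts assume exact arithmetic.

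## 2. Sampling and reconstruction with a fixed budget

For $\mu\ge0$, the KRR estimate from labels $\bar{\mathbf y}$ on $\mathcal S$ is $\hat{\mathbf f}=\mathbf K\mathbf S^T(\mathbf K_{\mathcal S}+\mu\mathbf I)^\dagger\bar{\mathbf y}$. We measure a training set by its regularized Nyström error

$$R_\mu(\mathcal S)=\operatorname{Tr}\big(\mathbf K-\mathbf K\mathbf S^T(\mathbf K_{\mathcal S}+\mu\mathbf I)^\dagger\mathbf S\mathbf K\big)=\min_{\mathbf W}\ \|(\mathbf I-\mathbf W\mathbf S)\mathbf K^{1/2}\|_F^2+\mu\|\mathbf W\|_F^2. \tag{1}$$

The minimum is attained by the KRR map. Thus $R_\mu(\mathcal S)$ is the risk of Gaussian process regression with noise variance $\mu$. For a fixed function in the reproducing kernel Hilbert space $\mathcal H$, white noise of variance $\nu^2$ and $\mu>0$, it also gives

$$\mathbb E\|\mathbf f-\hat{\mathbf f}\|_2^2\le\max\{\|\mathbf f\|_{\mathcal H}^2,\ \nu^2/\mu\}\,R_\mu(\mathcal S).$$

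By (1), $R_\mu(\mathcal S)$ is nonincreasing in $\mathcal S$ and nondecreasing in $\mu$, while $R_\mu(\mathcal S)/\mu$ is nonincreasing in $\mu$. Moreover,

$$R^*_\mu(s):=\min_{|\mathcal S|\le s}R_\mu(\mathcal S)\ge\tau_s.$$

For a positive semidefinite $\mathbf M$ and $s\le\operatorname{rank}\mathbf M$, *volume sampling* is the distribution $\operatorname{Vol}_s(\mathbf M)$ that gives each $s$-set the probability $\det\mathbf M_{\mathcal S}/e_s(\mathbf M)$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *If $\mathcal S\sim\operatorname{Vol}_s(\mathbf K+\mu\mathbf I)$, then*

$$\mathbb E R_\mu(\mathcal S)\le B_\mu(s):=\min_{0\le k\le s}\frac{(s+1)\tau_k+\mu k(N-k+1)}{s-k+1}. \tag{2}$$

For $\mu=0$ this is the bound of [5]. The noise term is that of volume sampling for least squares [13].

**Lemma 2.** *If $\operatorname{rank}\mathbf M\ge m+1$, each input is at least as likely to be sampled under $\operatorname{Vol}_{m+1}(\mathbf M)$ as under $\operatorname{Vol}_m(\mathbf M)$.*

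The inclusion probabilities in Lemma 2 are standard [14]. They are leverage scores whose regularization is set by the budget; see (8).

## 3. Nested volume sampling

### 3.1. Extending a sample by one input

Let $p$ and $q$ be distributions on sets of sizes $k$ and $k+1$. Given $\mathcal S\sim p$, the goal is to add one input so that the result has distribution close to $q$.

For a set $\mathcal A$ and a positive vector $\mathbf u$, define

$$p_{\mathcal A,\mathbf u}(\mathcal S)\ \propto\ p(\mathcal S)\,\mathbb 1\{\mathcal A\subseteq\mathcal S\}\prod_{i\in\mathcal S\setminus\mathcal A}u_i,$$

provided that $\mathcal A$ lies in a set of positive probability. Write $p_{\mathcal A,\mathbf u}[j]$ for the probability that this random set contains $j$, and use the same notation for $q$. The pair $(p,q)$ is called *ordered* if

$$p_{\mathcal A,\mathbf v}[j]\le q_{\mathcal A,\mathbf v}[j] \tag{3}$$

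for all positive $\mathbf v$, all $\mathcal A$ for which both sides are defined, and all $j\notin\mathcal A$.

The idea is to disclose the elements of $\mathcal S$ gradually to an imaginary observer. The disclosure rates are chosen so that the observer can hardly tell whether the hidden set was drawn from $p$ or from $q$. Once $k$ elements have been disclosed, the last one is drawn from the observer's posterior under $q$.

Gradual disclosure of a single random set is the negative-fields localization of Chen and Eldan [15]. Deducing domination from inequalities for single elements goes back to Feder and Mihail [16]. The new ingredient is a choice of rates that serves two distributions at once.

**Procedure Extend.** The input is a set $\mathcal S$ with $p(\mathcal S)>0$ and a step size $h\in(0,1)$.

1. Set $\mathcal A=\emptyset$ and $\mathbf u=\mathbf v=\mathbf 1$.
2. While $|\mathcal A|<k$, visit $j=1,\dots,N,1,\dots$ cyclically, skipping the elements of $\mathcal A$. Each visit is a *test*:
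   - Compute $a=p_{\mathcal A,\mathbf u}[j]$, $b=q_{\mathcal A,\mathbf v}[j]$ and
   $$r=(1-h)^{k+1}\frac ab,\qquad \alpha=\frac{h}{1-(1-h)r},\qquad \beta=r\alpha,$$
   with $r=0$ if $b=0$.
   - If $j\in\mathcal S$, the test succeeds with probability $\alpha$. If $j\notin\mathcal S$, it fails.
   - On success, add $j$ to $\mathcal A$. On any failure, multiply $u_j$ by $1-\alpha$ and $v_j$ by $1-\beta$.
3. Now $\mathcal A=\mathcal S$. Output a set $\mathcal T$ drawn from $q_{\mathcal S,\mathbf v}$.

**Lemma 3.** *Let $(p,q)$ be ordered. Then Extend is well defined and outputs $\mathcal T\supset\mathcal S$ after $O(Nh^{-1}\log(k+2))$ tests in expectation. If $\mathcal S\sim p$, then for every set $\mathcal T_0$,*

$$\Pr(\mathcal T=\mathcal T_0)\le(1-h)^{-k(k+1)}\,q(\mathcal T_0). \tag{4}$$

**Proof.** Call a finite sequence of test outcomes a *transcript*. It determines $\mathcal A,\mathbf u,\mathbf v$ and the parameters of the next test, with no further reference to $\mathcal S$. We consider the transcripts in which every success occurs at a test with $a>0$.

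*The procedure is well defined.* We show by induction along such a transcript that the weights are positive, that both conditional distributions exist, and that $r\le1-h$. Direct substitution gives

$$1-\beta=\frac{1-r}{1-(1-h)r},\qquad 1-\alpha=(1-h)(1-\beta). \tag{5}$$

At any moment there is a $t$ such that each input outside $\mathcal A$ has failed either $t$ or $t+1$ tests. By (5), its ratio $u_i/v_i$ is $(1-h)^t$ or $(1-h)^{t+1}$.

All sets in the support of $p$ have size $k$, so the common factor $(1-h)^t$ cancels on normalization. Hence $p_{\mathcal A,\mathbf u}\le(1-h)^{-k}p_{\mathcal A,\mathbf v}$ pointwise. Together with (3), this yields

$$a\le(1-h)^{-k}b.$$

Therefore $r\le1-h$, so $h\le\alpha<1$ and $0\le\beta<1$, and the weights stay positive. Also, $a>0$ implies $b>0$, so both conditional distributions still exist after a success. This completes the induction. At every test, including those with $b=0$, we have

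$$\beta b=(1-h)^{k+1}\alpha a. \tag{6}$$

*Two experiments.* In the first, draw $\mathcal S\sim p$ and run Step 2. As a function of $\mathcal S$, the likelihood of a transcript is proportional to $\mathbb 1\{\mathcal A\subseteq\mathcal S\}\prod_{i\in\mathcal S\setminus\mathcal A}u_i$. The posterior of $\mathcal S$ is therefore $p_{\mathcal A,\mathbf u}$, and the next test succeeds with conditional probability $\alpha a$.

In the second, draw $\mathcal T'\sim q$ and run Step 2 with one change: the test at $j$ succeeds with probability $\beta\,\mathbb 1\{j\in\mathcal T'\}$. The posterior of $\mathcal T'$ is then $q_{\mathcal A,\mathbf v}$, and the next test succeeds with conditional probability $\beta b$. By (6), both experiments produce only transcripts of the kind considered above.

*Comparison.* Let $\omega$ be a complete transcript, meaning one that ends at its $k$th success. Its probabilities in the two experiments are

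$$P(\omega)=\prod_{\text{successes}}\alpha a\prod_{\text{failures}}(1-\alpha a),\qquad Q(\omega)=\prod_{\text{successes}}\beta b\prod_{\text{failures}}(1-\beta b).$$

By (6), each success contributes $(1-h)^{-(k+1)}$ to $P/Q$, and each failure contributes at most 1. Thus $P(\omega)\le(1-h)^{-k(k+1)}Q(\omega)$, however long $\omega$ is. Summing over complete transcripts, with $\mathcal A$ and $\mathbf v$ at their final values,

$$\Pr(\mathcal T=\mathcal T_0)=\sum_\omega P(\omega)\,q_{\mathcal A,\mathbf v}(\mathcal T_0)\le(1-h)^{-k(k+1)}\sum_\omega Q(\omega)\,q_{\mathcal A,\mathbf v}(\mathcal T_0).$$

The last sum is the probability that the second experiment terminates and $\mathcal T'=\mathcal T_0$. It is at most $q(\mathcal T_0)$, which proves (4).

*Number of tests.* Since $\alpha\ge h$, the probability that some element of $\mathcal S$ is undisclosed after $t$ cycles is at most $k(1-h)^t$. Each cycle has at most $N$ tests, and the bound on the expectation follows. □

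### 3.2. Ranking based on volume sampling

Repeated use of Extend gives the main result.

**Theorem 1.** *There is a randomized algorithm that, given a positive semidefinite $\mathbf K$ and $\varepsilon\in(0,1]$, outputs a ranking $\pi$ one input at a time such that*

$$\Pr(\pi[s]=\mathcal S)\le(1+\varepsilon)\,\frac{\det\mathbf K_{\mathcal S}}{e_s(\mathbf K)} \tag{7}$$

*for every $s\le\operatorname{rank}\mathbf K$ and every $s$-set $\mathcal S$. The algorithm is not told the budget. The first $s$ inputs take $O(N^4s^5\varepsilon^{-1}\log(s+1))$ operations in expectation.*

**Proof.** Let $p=\operatorname{Vol}_k(\mathbf K)$ and $q=\operatorname{Vol}_{k+1}(\mathbf K)$ with $k<\operatorname{rank}\mathbf K$. Given $\mathcal A$ and $\mathbf v$, let $\mathbf M$ be the Schur complement of $\mathbf K_{\mathcal A}$ in $\mathbf K$, multiplied on both sides by $\operatorname{diag}(\sqrt{v_i})_{i\notin\mathcal A}$. By Schur's determinant formula, the parts of $p_{\mathcal A,\mathbf v}$ and $q_{\mathcal A,\mathbf v}$ outside $\mathcal A$ have distributions $\operatorname{Vol}_{k-|\mathcal A|}(\mathbf M)$ and $\operatorname{Vol}_{k+1-|\mathcal A|}(\mathbf M)$. Lemma 2 shows that $(p,q)$ is ordered.

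Start from the empty set and obtain $\pi[k+1]$ from $\pi[k]$ by Extend with $h_k=\varepsilon/(2(k+1)^4)$. Once the rank is reached, append the remaining inputs in any order.

The output distribution of Extend is linear in the input distribution, so the factors in (4) multiply. Using $-\ln(1-h)\le2h$ for $h\le1/2$, their product is at most

$$\exp\Big(\varepsilon\sum_{k\ge1}\frac{k}{(k+1)^3}\Big)\le e^{\varepsilon/2}\le1+\varepsilon.$$

An inclusion probability under $\operatorname{Vol}_m(\mathbf M)$ equals $1-e_m(\mathbf M_{-j})/e_m(\mathbf M)$, where $\mathbf M_{-j}$ omits row and column $j$. Each test therefore needs a Schur complement and four characteristic polynomials, which take $O(N^3)$ operations. Summing the test counts of Lemma 3 over $k<s$ gives the running time. □

In Step 3, input $j$ is chosen with probability proportional to $v_j$ times its residual variance given $\mathcal S$. The algorithm is thus randomly pivoted Cholesky with a random diagonal correction $\mathbf v$.

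Distributions on rankings form a compact set, so letting $\varepsilon\to0$ gives a ranking with exact marginals. This recovers the existence statement that follows from [11]. The upper bounds below therefore hold with $\varepsilon=0$ if running time is ignored.

**Remark 1.** Lemma 3 also applies to the setting of [10,12]. A $k$-dimensional subspace $V\subseteq\mathbb R^N$ with basis matrix $\mathbf B$ defines $p(\mathcal S)\propto\det(\mathbf S\mathbf B)^2$. Here $p_{\mathcal A,\mathbf v}[j]$ is the $j$th diagonal entry of the orthogonal projector onto $\operatorname{diag}(\mathbf v)^{1/2}\{\mathbf f\in V:\mathbf f|_{\mathcal A}=\mathbf 0\}$. This entry increases with $V$. Hence nested subspaces give ordered pairs, and their determinantal measures can be nested in polynomial time with the accuracy (7).

For example, take the spans of the leading columns of an invertible matrix $\mathbf G$, and use the ranking as the row order in Gaussian elimination. The entries of the $k$th Schur complement $\mathbf G^{(k)}$ are ratios of minors, so Cauchy–Binet gives

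$$\mathbb E\|\mathbf G^{(k)}\|_F^2\le(1+\varepsilon)(k+1)\|\mathbf G\|_F^2.$$

Take $\varepsilon=1$, sum over $k$ and apply Markov's inequality. With probability at least $1/2$, no entry of any $\mathbf G^{(k)}$ exceeds $2N^2\max_{i,j}|\mathbf G_{ij}|$. The existence of a row order with polynomial growth is, as we recall it, due to Shah and Urschel [17].

## 4. Passive sampling with a single ranking

### 4.1. Risk analysis for all budgets and noise levels

**Theorem 2.** *Let $\varepsilon\in(0,1]$.*

*(a) For a given $\mu\ge0$, the ranking of Theorem 1 for $\mathbf K+\mu\mathbf I$ satisfies $\mathbb E R_\mu(\pi[s])\le(1+\varepsilon)B_\mu(s)$ for all $s\le N$. In particular, for $\mu=0$,*

$$\mathbb E R_0(\pi[s])\le(1+\varepsilon)\,\frac{s+1}{s-k+1}\,\tau_k\qquad\text{for all }k\le s\le N.$$

*(b) A random ranking can be drawn in expected time polynomial in $N$ and $1/\varepsilon$, without knowing $\mu$, such that $\mathbb E R_\mu(\pi[2s])\le(1+\varepsilon)B_\mu(s)$ for all $s\le N$ and all $\mu\ge0$.*

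*(c) For each $s\ge2$ there is a $\mathbf K$ for which no random set $\mathcal U$ of at most $2s-2$ inputs satisfies $\mathbb E R_\mu(\mathcal U)\le B_\mu(s)$ for all $\mu\ge0$.*

**Proof.** (a) Combine (7) with Lemma 1. If $\mu=0$ and $s$ exceeds the rank, the error is zero.

(b) Let $\sigma$ be the ranking of Theorem 1 for $\mathbf K$, and let $\sigma'$ be an independent uniform ranking. Form $\pi$ by alternating between them and dropping repetitions, so that $\pi[2s]\supseteq\sigma[s]\cup\sigma'[s]$. The case $\mu=0$ follows from (a).

For $\mu>0$, use the expansion

$$\det(\mathbf K_{\mathcal S}+\mu\mathbf I)=\sum_{\mathcal A\subseteq\mathcal S}\mu^{s-|\mathcal A|}\det\mathbf K_{\mathcal A}.$$

It shows that $\operatorname{Vol}_s(\mathbf K+\mu\mathbf I)$ can be generated in three steps. Draw $j\le s$ with probability proportional to $e_j(\mathbf K)\binom{N-j}{s-j}\mu^{s-j}$, draw $\mathcal A\sim\operatorname{Vol}_j(\mathbf K)$, and add $s-j$ other inputs uniformly.

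Draw $j$ independently of both rankings, take $\mathcal A=\sigma[j]$, and add the first $s-j$ inputs of $\sigma'$ outside $\mathcal A$. The resulting set lies in $\pi[2s]$. By (7), its distribution is at most $(1+\varepsilon)\operatorname{Vol}_s(\mathbf K+\mu\mathbf I)$ pointwise. Lemma 1 and the monotonicity of $R_\mu$ give the claim.

(c) Let $\mathbf K$ be the direct sum of an all-ones block of size $n$ and $\mathbf I_{s-1}$. Since $B_0(s)=0$, the set $\mathcal U$ must almost surely contain the $s-1$ isolated inputs. It then has at most $s-1$ inputs in the block, so $R_{1/2}(\mathcal U)\ge n/(2s-1)$. Taking $k=1$ in (2) gives $B_{1/2}(s)\le n/(2s)+s+1$, which is smaller for large $n$. □

### 4.2. Random and deterministic rankings

Let $c_1,c_2,\ldots\ge1$. Call this sequence *deterministically attainable* if every kernel matrix has a ranking with $R_0(\pi[s])\le c_sR_0^*(s)$ for all $s$. Call it *randomly attainable* if every kernel matrix has a random ranking that satisfies these inequalities in expectation. The following theorem is proved in Appendix B.

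**Theorem 3.**

*(a) The sequence $c_s=s+1$ is randomly attainable. Every randomly attainable sequence satisfies $c_s\ge s/(25c_1)$.*

*(b) If $\sum_s(s+1)/c_s\le1/4$, then every $\mathbf K$ has a ranking with $R_0(\pi[s])\le c_s\tau_s$ for all $s$, and it can be found in expected polynomial time. Every deterministically attainable sequence satisfies $\sum_s s/c_s\le25c_1$.*

*In particular, a constant multiple of $(c_s)$ is deterministically attainable if and only if $\sum_s s/c_s<\infty$.*

A fixed ranking can therefore guarantee $O(s^2\log^2(s+1))$, but not $O(s^2\log(s+1))$. This limit applies to every rule that labels the inputs with the highest scores, whatever the budget-independent score and however long it takes to compute.

### 4.3. Comparison with the best training set under unknown noise

The benchmark $B_\mu(s)$ depends only on the spectrum. Competing with $R_\mu^*(s)$ for all $\mu$ is harder, as the next theorem shows. Its proof is in Appendix C.

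**Theorem 4.** *Every $\mathbf K$ has a ranking such that, for all $s$ and all $\mu\ge0$,*

$$R_\mu\big(\pi[\,4s(\lceil\log_2N\rceil+3)\,]\big)\le3R^*_\mu(s).$$

*Conversely, for every integer $L\ge1$ there are a kernel matrix with $N\le2\cdot8^L$ and a budget $s$ with the following property. If a random set $\mathcal U$ of $m\ge1$ inputs satisfies $\mathbb E R_\mu(\mathcal U)\le cR_\mu^*(s)$ for all $\mu$, then $m\ge sL/(8c)$.*

No efficient construction is claimed for the ranking in Theorem 4.

## 5. Conclusions

Volume sampling does not need the budget in advance. A ranking drawn in polynomial time from the kernel matrix inherits its guarantees at every budget, and twice the labels make those guarantees independent of the noise level. Randomness is essential, since deterministic rankings lose slightly more than a further factor $s$ in the worst case.

The results are theoretical and no numerical tests are reported. The running time in Theorem 1 is a polynomial of high degree, and bringing it close to that of pivoted Cholesky remains open.

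## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** Let $\mu>0$ and $\mathbf M=\mathbf K+\mu\mathbf I$. The $i$th diagonal entry of the matrix inside the trace in (1) is

$$\frac{\det\mathbf M_{\mathcal S\cup\{i\}}}{\det\mathbf M_{\mathcal S}}-\mu\quad(i\notin\mathcal S),\qquad \mu-\mu^2\,\frac{\det\mathbf M_{\mathcal S\setminus\{i\}}}{\det\mathbf M_{\mathcal S}}\quad(i\in\mathcal S).$$

The first expression is a Schur complement. The second holds because the block on $\mathcal S$ equals $\mu\mathbf I-\mu^2\mathbf M_{\mathcal S}^{-1}$. Averaging over $\mathcal S$ gives

$$\mathbb E R_\mu(\mathcal S)=(s+1)\frac{e_{s+1}(\mathbf M)}{e_s(\mathbf M)}-(N-2s)\mu-\mu^2(N-s+1)\frac{e_{s-1}(\mathbf M)}{e_s(\mathbf M)}.$$

If $k=s=N$, the claim is $R_\mu\le N\mu$, which is clear from the diagonal entries. Otherwise put $n=N-k$, $j=s-k$ and $\bar m=\mu+\tau_k/n$.

Let $e'$ denote the symmetric polynomials with one eigenvalue $x$ deleted. Newton's inequalities give

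$$\frac{e_{l+1}}{e_l}=\frac{xe'_l+e'_{l+1}}{xe'_{l-1}+e'_l}\le\frac{e'_l}{e'_{l-1}}.$$

Delete the $k$ largest eigenvalues in this way. The remaining $n$ have mean $\bar m$, so Newton's inequalities bound their ratio $e_{l+1}/e_l$ by $\bar m(n-l)/(l+1)$. Since $n-j=N-s$, we obtain

$$\frac{e_{s+1}(\mathbf M)}{e_s(\mathbf M)}\le\frac{N-s}{j+1}\,\bar m,\qquad (N-s+1)\frac{e_{s-1}(\mathbf M)}{e_s(\mathbf M)}\ge\frac j{\bar m}.$$

The second inequality is trivial for $j=0$. Using $\mu^2/\bar m\ge\mu-\tau_k/n$,

$$\mathbb E R_\mu(\mathcal S)\le\frac{\tau_k}{n}\Big[\frac{(s+1)(n-j)}{j+1}+j\Big]+\mu\Big[\frac{(s+1)(N-s)}{j+1}-N+2s-j\Big].$$

The first bracket is at most $n(s+1)/(j+1)$, and the second equals $k(N-k+1)/(j+1)$. This is (2).

For $\mu=0$ and $s\le\operatorname{rank}\mathbf K$, the expectation is $(s+1)e_{s+1}(\mathbf K)/e_s(\mathbf K)$, and the bound follows by letting $\mu\to0$. □

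**Lemma 2.** The case $m=0$ is trivial. By continuity, assume that $\mathbf M$ is positive definite, with eigenpairs $(\sigma_i,\mathbf q_i)$. Let $\mathbf z$ be the $j$th column of $\mathbf M^{1/2}$. Then

$$\sum_{|\mathcal S|=m}\det\mathbf M_{\mathcal S}\,\big(1+t\,\mathbb 1\{j\in\mathcal S\}\big)=e_m(\mathbf M+t\,\mathbf z\mathbf z^T).$$

Differentiate at $t=0$ in the eigenbasis and divide by $e_m(\mathbf M)$. With $\boldsymbol\sigma_{-i}$ denoting the eigenvalues other than $\sigma_i$, this gives

$$\Pr(j\in\mathcal S)=\sum_i\frac{\sigma_i}{\sigma_i+\gamma_{i,m}}\,\mathbf q_i(j)^2,\qquad \gamma_{i,m}=\frac{e_m(\boldsymbol\sigma_{-i})}{e_{m-1}(\boldsymbol\sigma_{-i})}. \tag{8}$$

By Newton's inequalities, $\gamma_{i,m}$ is nonincreasing in $m$. □

## Appendix B. Proof of Theorem 3

**Upper bounds.** Part (a) follows from Theorem 2(a) with $k=s$ and $\varepsilon\to0$, since $\tau_s\le R_0^*(s)$.

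For (b), take $\varepsilon=1$. Markov's inequality gives $\Pr(R_0(\pi[s])>c_s\tau_s)\le2(s+1)/c_s$, also when $\tau_s=0$. Hence all the required inequalities hold together with probability at least $1/2$. They can be checked directly, so it suffices to repeat the algorithm until they hold.

**Reduction to interpolation.** Give the inputs the uniform probability measure $\rho$, and let $\|\cdot\|$ be the norm of $L_2(\rho)$. For orthonormal functions $\phi_1,\dots,\phi_{n+1}$ and $\eta\in(0,1)$, let

$$\mathbf K_\eta=\frac1N\sum_i\eta^i\phi_i\phi_i^T,\qquad V_s=\operatorname{span}\{\phi_1,\dots,\phi_s\}.$$

Call an $s$-set *unisolvent* if no nonzero function in $V_s$ vanishes on it. For such a set, put $X(\mathcal S)=\|\phi_{s+1}-g\|^2\ge1$, where $g\in V_s$ interpolates $\phi_{s+1}$ on $\mathcal S$. For other $s$-sets, put $X(\mathcal S)=\infty$. Then

$$\lim_{\eta\to0}\eta^{-(s+1)}R_0(\mathcal S)=X(\mathcal S)\qquad(|\mathcal S|=s\le n). \tag{9}$$

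Indeed, (1) reads $R_0(\mathcal S)=\min_{\mathbf W}\sum_i\eta^i\|\phi_i-\mathbf W\mathbf S\phi_i\|^2$. If a unit function in $V_s$ vanishes on $\mathcal S$, the first $s$ terms sum to at least $\eta^s$. Otherwise, interpolation gives the upper bound in (9). That bound forces the minimizers to satisfy $\mathbf W\mathbf S\phi_i\to\phi_i$ for $i\le s$. They therefore converge to the interpolation map, which gives the lower bound.

For a fixed set of inputs there are finitely many rankings. Passing to a subsequence $\eta\to0$, deterministic attainability yields a ranking with

$$X(\pi[s])\le c_s\min_{|\mathcal S|=s}X(\mathcal S)\qquad(s\le n). \tag{10}$$

By Fatou's lemma, random attainability yields a random ranking that satisfies (10) in expectation.

**Construction.** Let $\delta=1/\lceil2c_1\rceil$, so that $1/(3c_1)\le\delta\le1/(2c_1)$. Let $\mathcal J\subseteq\{2,\dots,n\}$ be nonempty and contain no two consecutive integers.

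Partition the inputs into a region $\mathcal B$ of measure $\delta$ and regions $\mathcal A_t$, $t\in\mathcal J$, of positive rational measures $w_t$ summing to $1-\delta$. Choose $N$ so that these regions, and the subdivisions below, consist of whole inputs. Define the functions as follows:

- $\phi_1=1$.
- For $t\in\mathcal J$, $\phi_{t+1}$ equals $\pm w_t^{-1/2}$ on the two halves of $\mathcal A_t$, and zero elsewhere.
- The remaining functions, starting with $\phi_2$, are the normalized mean-zero Haar functions on $\mathcal B$ in their usual order, extended by zero.

At budget 1, $X$ equals $1+1/\delta$ for an input in $\mathcal B$, and 1 for any other input.

Now fix $t\in\mathcal J$. Let $d$ be the number of elements of $\mathcal J$ below $t$, and put $m=t-d\ge t/2$. The space $V_t$ is spanned by the constant, $d$ sign functions and $m-1$ Haar functions. The Haar functions span all mean-zero step functions on a partition of $\mathcal B$ into $m$ cells, each of measure at most $2\delta/m$.

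One input from each cell and one from each $\mathcal A_l$ with $l<t$ form a unisolvent set. Since $\phi_{t+1}$ vanishes on it, the minimum of $X$ at budget $t$ is 1.

In contrast, we claim that

$$|\mathcal S|=t\ \text{ and }\ \mathcal S\cap\mathcal A_t\ne\emptyset\quad\Longrightarrow\quad X(\mathcal S)\ge\frac{\delta t}{4w_t}. \tag{11}$$

We may assume that $\mathcal S$ is unisolvent. It then meets each $\mathcal A_l$ with $l<t$, so it has at most $m-1$ inputs in $\mathcal B$. It cannot miss two cells, since a nonzero mean-zero step function on those cells would vanish on it. Thus it misses exactly one cell $\mathcal C$.

Let $g\in V_t$ interpolate $\phi_{t+1}$ on $\mathcal S$, and let $z$ be its coefficient on $\phi_1$. On $\mathcal A_t$ we have $g=z$, so $|z|=w_t^{-1/2}$. On $\mathcal B$, the function $g$ has mean $z$ and vanishes outside $\mathcal C$. Hence $g=z\delta/\rho(\mathcal C)$ on $\mathcal C$, and

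$$X(\mathcal S)\ge\frac{\delta^2}{w_t\,\rho(\mathcal C)}\ge\frac{\delta m}{2w_t}.$$

This proves (11).

**Lower bound in (b).** Let $Z=\sum_{t\in\mathcal J}t/c_t$, and choose the measures with $w_t\le t/(c_tZ)$. This is possible because these upper bounds sum to 1.

By (10) at budget 1, the first input is not in $\mathcal B$. It therefore lies in some $\mathcal A_t$. Equations (10) and (11) at that budget give

$$c_t\ge\frac{\delta t}{4w_t}\ge\frac{\delta c_tZ}{4},$$

so $Z\le12c_1$. Apply this to the even and to the odd integers in $\{2,\dots,n\}$, add the term $1/c_1$, and let $n\to\infty$.

**Lower bound in (a).** For $t\ge2$, take $\mathcal J=\{t\}$. By (10) at budget 1, the first input lies in $\mathcal B$ with probability at most $\delta c_1\le1/2$. Hence (11) gives $c_t\ge\delta t/8\ge t/(24c_1)$. The case $t=1$ is trivial. □

## Appendix C. Proof of Theorem 4

**Upper bound.** Fix $s$. We construct a set $\mathcal U_s$ of at most $s(\lceil\log_2N\rceil+3)$ inputs with $R_\mu(\mathcal U_s)\le3R_\mu^*(s)$ for all $\mu$. If $2s>N$, take all inputs. Otherwise put $\psi(\mu)=R_\mu^*(s)/\mu$ and consider three ranges.

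*Case $\mu=0$ or $\psi(\mu)\ge N$.* For any $\mu_0>0$, Lemma 1 with budget $2s$ and $k=s$ gives a $2s$-set with $R_{\mu_0}\le2\tau_s+N\mu_0$. If $\tau_s>0$, take $\mu_0=\tau_s/N$. If $\tau_s=0$, take a set that works along a sequence $\mu_0\to0$. By the monotonicity properties of (1), this set has $R_\mu\le3\max\{\tau_s,N\mu\}$ for all $\mu$. In the present range, this is at most $3R_\mu^*(s)$.

*Case $1/2<\psi(\mu)<N$.* Fix $i\in\{0,\dots,\lceil\log_2N\rceil\}$. For each $s$-set, the values of $\mu>0$ with $R_\mu(\mathcal S)\le2^i\mu$ form an interval unbounded above. Choose a set with the largest such interval. It has $R_\mu\le2^i\mu$ whenever $\psi(\mu)\le2^i$. For each $\mu$ in the present range, one of these sets is therefore within a factor 2 of optimal.

*Case $\psi(\mu)\le1/2$.* Labeling all inputs has risk $\sum_i\lambda_i\mu/(\lambda_i+\mu)\le R_\mu^*(s)\le\mu/2$. This forces $\lambda_1\le\mu$, so $R_\mu^*(s)\ge\operatorname{Tr}(\mathbf K)/2$. Every set is then within a factor 2 of optimal.

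Let $\mathcal U_s$ be the union of the chosen sets. Listing $\mathcal U_1,\mathcal U_2,\mathcal U_4,\dots$ without repetitions gives the ranking.

**Lower bound.** Let $s=2^L$, $n_j=s4^j$, $N=\sum_{j=1}^Ln_j$ and $\eta=1/N$. Let $\mathbf K$ be block diagonal, where block $j$ is $\eta^{2j}$ times the all-ones matrix of size $n_j$. With $m_i$ labels in block $i$, the risk is

$$\sum_i\frac{n_i\mu}{\mu\eta^{-2i}+m_i}.$$

At $\mu_j=\eta^{2j+1}$, use $m_i=s2^{i-j-1}$ for $i\le j$ and no other labels. This takes at most $s$ labels. The blocks with $i\le j$ contribute at most $(4^{j+1}-1)\mu_j$, and the rest contribute at most $\mu_j$. Hence $R^*_{\mu_j}(s)\le4^{j+1}\mu_j$.

For a random set of $m$ inputs, some block $j$ has $\mathbb E m_j\le m/L$. Jensen's inequality and $\eta\le m/L$ give

$$\mathbb E R_{\mu_j}(\mathcal U)\ge\frac{s4^j\mu_j}{\eta+m/L}\ge\frac{sL}{8m}\,R^*_{\mu_j}(s).\qquad\square$$

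## References

[1] P. Giménez-Febrer, A. Pagès-Zamora, I. Santamaría, Passive sampling in reproducing kernel Hilbert spaces using leverage scores, Signal Process. 199 (2022) 108603.

[2] A. Alaoui, M.W. Mahoney, Fast randomized kernel ridge regression with statistical guarantees, in: Advances in Neural Information Processing Systems, 2015.

[3] A. Deshpande, L. Rademacher, S. Vempala, G. Wang, Matrix approximation and projective clustering via volume sampling, Theory Comput. 2 (2006) 225–247.

[4] A. Deshpande, L. Rademacher, Efficient volume sampling for row/column subset selection, in: FOCS, 2010.

[5] V. Guruswami, A.K. Sinop, Optimal column-based low-rank matrix reconstruction, in: SODA, 2012.

[6] A. Deshpande, S. Vempala, Adaptive sampling and fast low-rank matrix approximation, in: APPROX-RANDOM, 2006.

[7] Y. Chen, E.N. Epperly, J.A. Tropp, R.J. Webber, Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations, Comm. Pure Appl. Math. 78 (2025).

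[8] M. Gu, S.C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, SIAM J. Sci. Comput. 17 (1996) 848–869.

[9] M. Fornace, M. Lindsey, Column and row subset selection using nuclear scores: algorithms and theory for Nyström approximation, CUR decomposition, and graph Laplacian reduction, arXiv:2407.01698 (2024).

[10] R. Lyons, Determinantal probability measures, Publ. Math. IHÉS 98 (2003) 167–212.

[11] J. Borcea, P. Brändén, T.M. Liggett, Negative dependence and the geometry of polynomials, J. Amer. Math. Soc. 22 (2009) 521–567.

[12] R. Lyons, Determinantal probability: basic properties and conjectures, in: Proceedings of the International Congress of Mathematicians, 2014.

[13] H. Avron, C. Boutsidis, Faster subset selection for matrices and applications, SIAM J. Matrix Anal. Appl. 34 (2013) 1464–1499.

[14] A. Kulesza, B. Taskar, Determinantal point processes for machine learning, Found. Trends Mach. Learn. 5 (2012) 123–286.

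[15] Y. Chen, R. Eldan, Localization schemes: a framework for proving mixing bounds for Markov chains, in: FOCS, 2022.

[16] T. Feder, M. Mihail, Balanced matroids, in: STOC, 1992.

[17] R. Shah, J. Urschel, Entry growth in Gaussian elimination, preprint, 2026 (cited from memory; not used in any proof).
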